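# A SHORT LINEAR-ALGEBRAIC PROOF OF THE δ-APPROXIMATION GUARANTEE FOR DECISION TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision tree with affine predicates can be converted, without training, into a four-layer ReLU network. Anonymous (2026) showed that every label predicted by this network is also predicted by the tree at an input less than $\kappa_{\mathcal S}\delta$ away, where $\delta$ is a parameter of the conversion and $\kappa_{\mathcal S}$ depends on the angles between the predicates. That proof derives a Hoffman-type error bound from the optimality conditions of a projection and then treats strict inequalities separately. We prove the same theorem, with the same assumptions and constant, by one induction on the branch conditions of a leaf. Linearly independent conditions are satisfied by an explicit formula. Linearly dependent conditions are satisfied by averaging solutions of smaller systems, as in Radon's proof of Helly's theorem. The argument is self-contained and involves no optimization, duality, or limits.

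## 1 INTRODUCTION

Decision trees (DTs) are easy to read and edit, while neural networks (NNs) are supported by mature deployment and verification software. The δ-approximate transformation of Anonymous (2026) converts a DT into a NN of fixed depth. Theorem 5.2 of that paper, its main result, confines the errors of the conversion to a neighborhood of the decision boundaries of the tree.

The difficulty lies in one geometric fact: an input that almost satisfies every branch condition of a leaf is close to an input that satisfies all of them. The original proof projects the input onto a closed polyhedron and describes the normal cone at the projection, a step that amounts to Farkas' lemma. It then selects independent generators by Carathéodory's theorem and bounds their multipliers to estimate the distance. Since the projection may be routed to a different leaf, a further lemma on closures is needed to finish. This leads to the question considered here: *can a nearby input that reaches the leaf be found without looking for the nearest one?*

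We show that it can. The contributions of this note are:

- We prove the guarantee at full strength using elementary linear algebra and convex combinations. A null vector of a square matrix takes over the role of Carathéodory's theorem. The projection, the normal cone, the multiplier estimate, and the closure lemma are no longer needed.
- We work directly with the set of inputs routed to a leaf, so strict inequalities and leaves with empty interior require no separate argument.

## 2 RELATED WORK

**Decision trees to neural networks.** Panda et al. (2026) encode an oblique tree using two ReLU units per predicate and a class-wise maximum over leaf scores. Anonymous (2026) obtains a fixed-depth ReLU network by summing thresholded leaf scores instead. The construction, the constant, and the theorem studied here come from the latter paper. We also keep two elements of its proof: the observation that the winning class has an active leaf, and the basis dual to a set of independent normals. That basis is used there to bound multipliers, whereas we use it to move the input.

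**Error bounds for linear inequalities.** The geometric fact above is a form of the error bound of Hoffman (1952). It is well known that the constant in this bound is controlled by linearly independent subsystems (Bergthaller & Singer, 1992; Güler et al., 1995; Klatte & Thiere, 1995). Standard proofs use nearest points (Hoffman, 1952), convex duality (Güler et al., 1995; Peña et al., 2021), or subdifferential criteria (Ioffe, 2015, Theorem 7.26). Quoting such a bound would shorten the original argument only by moving its main step into a reference. The closure step would also remain, because these bounds concern closed polyhedra.

**Helly-type arguments.** Our averaging step is the argument by which Radon (1921) proved Helly's theorem, applied to the values of the predicates. Using Helly's theorem to reduce the number of constraints in a convex program is classical (Levin, 1969; Calafiore & Campi, 2005). The closest precedent we know is Lemma 3.8 of Schildbach et al. (2013), which uses Radon's theorem to bound the number of support constraints by the dimension of the constrained subspace. We claim no novelty for this technique. Our observation is that, applied to a ball and the branch conditions of a leaf, it gives the guarantee directly and with the required constant.

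## 3 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the open ball of radius $r$ around $x$, and $\alpha(t)=\max\{t,0\}$ for the ReLU. Linear independence refers to indexed families, so a family with a repeated vector is dependent. The empty family is independent and spans $\{0\}$.

**Decision Trees.** Let $\mathcal S$ be a finite binary DT on $\mathbb R^n$. An internal node $u$ evaluates $p^u(x)=x^\top w^u+b^u$ and sends $x$ left if $p^u(x)\le0$ and right otherwise. A leaf $v$ carries a label $\ell(v)$. We denote by $D_v$ the set of inputs routed to $v$, so that $f_{\mathcal S}(x)=\ell(v)$ for $x\in D_v$. As in Anonymous (2026), we assume that every $w^u$ is nonzero and every $D_v$ is nonempty.

**Branch conditions.** Fix a leaf $v$, and let $P(v)$ be its set of ancestors. For $u\in P(v)$, define an affine function $\varphi_u$ and a half-space $H_u$ by

$$
\begin{aligned}
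\varphi_u&=p^u/\|w^u\|, & H_u&=\{\varphi_u\le 0\}, &&\text{if the path to $v$ goes left at $u$},\\
\varphi_u&=-p^u/\|w^u\|, & H_u&=\{\varphi_u<0\}, &&\text{if the path to $v$ goes right at $u$}.
\end{aligned}
\tag{1}
$$

The *normal* $a_u=\pm w^u/\|w^u\|$ is the gradient of $\varphi_u$. The dependence of these objects on $v$ is left implicit. Each $H_u$ is convex, and $D_v=\bigcap_{u\in P(v)}H_u$.

## 4 THE δ-APPROXIMATE TRANSFORMATION AND ITS GUARANTEE

### 4.1 TRANSFORMATION PROCEDURE

For $\delta>0$, the network $\mathcal N'_\delta$ of Anonymous (2026) has an input layer followed by three further layers.

**Layer 2.** Every internal node $u$ contributes the two activations $\alpha(\pm p^u(x)/\|w^u\|)$.

**Layer 3.** Every leaf $v$ contributes one activation $h_v$, determined by the total violation $V_v$ of its branch conditions:

$$
V_v(x)=\sum_{u\in P(v)}\alpha(\varphi_u(x)),\qquad h_v(x)=\alpha(\delta-V_v(x)). \tag{2}
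$$

**Layer 4.** The class scores and the prediction are

$$
y_k(x)=\sum_{v:\,\ell(v)=k}h_v(x),\qquad f_{\mathcal N'_\delta}(x)=\arg\max_k y_k(x), \tag{3}
$$

with any rule for breaking ties.

As a running example in $\mathbb R^2$, consider a leaf $v$ with the three conditions

$$
H_1=\{x_2\le0\},\qquad H_2=\{-x_2\le0\},\qquad H_3=\{3x_1+4x_2>0\}.
$$

Here $D_v$ is the ray $\{x_1>0,\ x_2=0\}$, which is not closed and has no interior. At $\bar x=(-4,3)$, we have $(\varphi_1,\varphi_2,\varphi_3)=(3,-3,0)$ and $V_v(\bar x)=3$. We take $\delta=6$, so $h_v(\bar x)>0$.

### 4.2 APPROXIMATION GUARANTEE

Call $J\subseteq P(v)$ *independent* if $(a_j)_{j\in J}$ is linearly independent. For such a set and $i\in J$, let $\rho_{i,J}\ne0$ be the component of $a_i$ orthogonal to $\operatorname{span}\{a_j:j\in J\setminus\{i\}\}$. Put

$$
\kappa_{\mathcal S}=\max\Big(\{1\}\cup\big\{1/\|\rho_{i,J}\| : v\text{ a leaf},\ J\subseteq P(v)\text{ independent},\ i\in J\big\}\Big). \tag{4}
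$$

Since $a_i$ is a unit vector, $1/\|\rho_{i,J}\|$ is the cosecant of the angle between $a_i$ and this span, whatever the signs of the normals. Hence $\kappa_{\mathcal S}$ is exactly the constant in Equation 18 of Anonymous (2026).

**Lemma 4.1.** *If a leaf $v$ and an input $x$ satisfy $V_v(x)<\delta$, then $B(x,\kappa_{\mathcal S}\delta)$ contains a point of $D_v$.*

**Theorem 4.2** (Anonymous, 2026, Theorem 5.2)**.** *Let $\mathcal S$ be as in Section 3 and let $\delta>0$. Each $x\in\mathbb R^n$ admits an $x'\in\mathbb R^n$ such that*

$$
\|x'-x\|<\kappa_{\mathcal S}\delta\qquad\text{and}\qquad f_{\mathcal N'_\delta}(x)=f_{\mathcal S}(x'). \tag{5}
$$

*Consequently, the network and the tree agree at $x$ whenever $f_{\mathcal S}$ is constant on $B(x,\kappa_{\mathcal S}\delta)$.*

Appendix A contains the complete proofs. The lemma is proved by finding, for every subset of the branch conditions, a point of the ball that satisfies that subset. If the normals are independent, each violation can be corrected without affecting the other conditions. If they are dependent, we omit one condition at a time and take a weighted average of the resulting points.

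In the example, $\kappa_{\mathcal S}=5/3$ if the tree has no other predicates, so the ball around $\bar x$ has radius $10$. It contains the points

$$
x^{(1)}=(-1,1),\qquad x^{(2)}=(3,-1),\qquad x^{(3)}=(-4,0),
$$

and $x^{(j)}$ violates only the condition $H_j$. The point $x^*=(6,0)$ satisfies all three conditions but lies outside the ball. These four points are related by

$$
\tfrac12x^{(1)}+\tfrac12x^{(2)}=(1,0)=\tfrac12x^{(3)}+\tfrac12x^*.
$$

The left side places $(1,0)$ in the ball and in $H_3$, while the right side places it in $H_1$ and $H_2$. It is therefore a nearby input that reaches $v$.

Lemma 4.1 also recovers the error bound of the original paper (Lemma 5.1 there). Since it applies to every $\delta>V_v(x)$, it gives $\operatorname{dist}(x,D_v)\le\kappa_{\mathcal S}V_v(x)$. In the example, both sides equal $5$ at $\bar x$.

## 5 CONCLUSION

The δ-approximation guarantee follows from an induction with two cases. The constant $\kappa_{\mathcal S}$ enters only in the independent case, through the triangle inequality. Reachability of the leaf enters only in the dependent case, which never leaves the ball and so costs nothing in the constant.

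**Limitations and future work.** We simplify the proof and do not improve the bound, which can be large when predicates on a path are nearly parallel. The induction may visit every subset of a path, so it is not an efficient way to compute $x'$. Since the dependent case works for any convex set in place of the ball, bounds adapted to a particular input or norm need only be established for independent conditions.

## A PROOFS OF LEMMA 4.1 AND THEOREM 4.2

*Proof of Lemma 4.1.* Let $B=B(x,\kappa_{\mathcal S}\delta)$. We show by induction on $|J|$ that, for every $J\subseteq P(v)$, some $x'\in B$ lies in $H_i$ for all $i\in J$. The lemma is the case $J=P(v)$. For $J=\varnothing$, take $x'=x$.

**Independent normals.** Suppose that $J$ is independent. Since $V_v(x)<\delta$, we can choose numbers $t_i>\alpha(\varphi_i(x))$ with $\sum_{i\in J}t_i<\delta$. Set

$$
x'=x-\sum_{i\in J}t_i\,\frac{\rho_{i,J}}{\|\rho_{i,J}\|^2}.
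$$

By Equation 4, $\|x'-x\|\le\kappa_{\mathcal S}\sum_i t_i<\kappa_{\mathcal S}\delta$, so $x'\in B$. For $i,j\in J$, the product $a_i^\top\rho_{j,J}$ equals $\|\rho_{i,J}\|^2$ if $j=i$ and $0$ otherwise. Hence $\varphi_i(x')=\varphi_i(x)-t_i<0$, and $x'\in H_i$ for all $i\in J$.

**Dependent normals.** Suppose that $J$ is dependent, and fix any $x^*\in D_v$. For each $j\in J$, the induction hypothesis gives a point $x^{(j)}\in B$ that lies in $H_i$ for all $i\in J\setminus\{j\}$. The square matrix

$$
M=\big(a_i^\top(x^{(j)}-x^*)\big)_{i,j\in J}
$$

has dependent rows, so $M\lambda=0$ for some $\lambda\ne0$. Write $\lambda_j^\pm=\alpha(\pm\lambda_j)$. After changing the sign of $\lambda$ if necessary and rescaling, we have $\sum_j\lambda_j^-\le\sum_j\lambda_j^+=1$. Then

$$
x'=x^*+\sum_{j\in J}\lambda_j^+\,(x^{(j)}-x^*),\qquad x''=x^*+\sum_{j\in J}\lambda_j^-\,(x^{(j)}-x^*)
$$

are convex combinations of $x^*$ and the points $x^{(j)}$. The weight of $x^*$ in $x'$ is zero, so $x'\in B$.

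Now fix $i\in J$. All the points being combined lie in $H_i$, except possibly $x^{(i)}$. Since $\lambda_i^+=0$ or $\lambda_i^-=0$, at least one of $x'$ and $x''$ lies in $H_i$. But $\varphi_i(x')-\varphi_i(x'')=(M\lambda)_i=0$, and membership in $H_i$ depends only on the value of $\varphi_i$. Thus $x'\in H_i$, which completes the induction. □

*Proof of Theorem 4.2.* The leaf to which $x$ is routed has violation $0$ and activation $\delta$, and no activation is negative. The winning class $k=f_{\mathcal N'_\delta}(x)$ therefore has a positive score. By Equations 2 and 3, some leaf $v$ with $\ell(v)=k$ satisfies $V_v(x)<\delta$. Lemma 4.1 supplies $x'\in B(x,\kappa_{\mathcal S}\delta)\cap D_v$, and $f_{\mathcal S}(x')=\ell(v)=k$, which is Equation 5. If $f_{\mathcal S}$ is constant on this ball, then $f_{\mathcal S}(x)=f_{\mathcal S}(x')=k$ as well. □
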